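# The Exact Limits of Exchange-Based Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that updates its $k$ active nodes by exchanges observes its objective only on sets of size $k$. We ask how much this restriction costs in monotone submodular maximization, and more generally what is achievable when only sizes in a list $L\ni k$ can be observed. For all fixed $k$, $L$ and $r<k$, we give in closed form the optimal ratio on $n$ nodes: $O(n^r)$ evaluations approach it, and exceeding it takes $\Omega(n^{r+1})$. For $L=\{k\}$ and large $k$, beating $1/2$ by a constant takes exponentially many evaluations in $k$. The ratio for $r=1$ is also attainable online by a centralized bandit algorithm against an oblivious adversary. Coverage and facility location objectives escape the barrier. For these, we give an offline algorithm that evaluates only sets of size $k$ and achieves $1-1/e-\epsilon$, in polynomial time for each fixed $\epsilon$.**

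## I. Introduction

Sensor scheduling, caching and leader selection all require choosing $k$ of $n$ nodes to maximize a monotone submodular function. Often the only way to learn the value of a set is to activate it. Clark, Alomair, Bushnell and Poovendran [1] designed an algorithm, DCO, for this situation. A node joins the active set by exchanging with a member, and nodes observe only the value of the current set. They report a ratio of $1/2$, against $1-1/e$ for the greedy algorithm. They ask what problem structure would help, and suggest facility location.

There are several possible explanations for the gap, since DCO is distributed, uses little memory, and seeks only a local optimum. We study a further feature. Exchanges conserve the number of active nodes, so DCO never sees the value of a set of any other size, whereas the greedy algorithm uses every size from $1$ to $k$. *How does the best achievable ratio depend on which set sizes can be observed?*

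In this paper, we answer this question exactly for every finite list $L$ of sizes containing $k$. For fixed $k$ and $L$, and $1\le r<k$, the optimal ratio for budgets of order between $n^r$ and $o(n^{r+1})$ is

$$\rho_r(L)=1-\frac{k-r}{k}\prod_{s=0}^{k-r-1}\left(1-\frac{1}{k-r+1+\Delta(s)}\right),\tag{1}$$

where

$$\Delta(s)=\min\{|s+r-\ell| : \ell\in L,\ \ell>s\}.$$

When all sizes are allowed, (1) is the classical bound of Nemhauser and Wolsey [3]. When $L=\{k\}$ and $r=o(k)$, it tends to $1/2$. Thus conservation of size alone accounts for the gap in [1], and no amount of communication, storage or computation removes it.

We then show that the structure suggested in [1] does remove it. Coverage functions, including facility location, admit the ratio $1-1/e-\epsilon$ offline from sets of size $k$ alone. With unrestricted evaluations, coverage functions and general monotone submodular functions have the same polynomial-time threshold. Exchange-only observation separates them.

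Section II discusses earlier work, and Section III gives the model. Section IV establishes (1). Section V treats time-varying objectives, Section VI compares lists of sizes, and Section VII studies coverage. Section VIII concludes. Proofs are in the appendix.

## II. Related Work

An exchange-stable set has ratio at least $k/(2k-1)$ [2], and this is tight even for facility location [4]. That tightness concerns one heuristic and does not limit other uses of the same observations.

The closest earlier result is [3], which proves that partial enumeration followed by greedy selection is optimal at each query exponent. This is the case $L=\{1,\dots,k\}$ of (1). We borrow partial enumeration and the idea of hiding a planted optimum from [3]; see also [5]. Missing sizes require a new hard function and an algorithm that renews part of its enumeration as it proceeds.

Some exchange algorithms do approach $1-1/e$, including non-oblivious local search [6], [7] and the Poisson process of [8]. They select exchanges by evaluating proper subsets of the current solution. Our lower bound shows that this is necessary. The ratio $1-(1+1/m)^{-m}$ appears as a guarantee in [7] and in multi-pass streaming [9]. Here it arises as the limit of what $m$ observable sizes allow.

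Pedramfar, Quinn and Aggarwal [10] obtained $1/2$ for monotone continuous submodular maximization with queries confined to a general convex feasible region, and conjectured that this is optimal. The case $L=\{k\}$ is a discrete, value-oracle counterpart of that question.

Bandit algorithms with ratio $1-1/e$ explore sets of varying sizes [11], [12]. Our online algorithm combines the staged learning of [11] with the stationary-distribution method of Blum and Mansour [13]. Our coverage analysis uses the exponential change of variables of Dughmi, Roughgarden and Yan [14]. Their sampling rule does not preserve the set size, which is the difficulty here.

## III. Network Model and Background

### A. Network Model

Let $V$ be a set of $n$ nodes, let $k\ge2$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular. Write $f(X\mid B)=f(X\cup B)-f(B)$. Let $O$ be an optimal set of size $k$, and let $\mathrm{OPT}=f(O)$.

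Fix $L\subseteq\{1,\dots,n\}$ with $k\in L$, and let $M=\max L$. An *$L$-algorithm* adaptively evaluates $f$ on sets whose sizes lie in $L$, and outputs a set of size at most $k$. It may be randomized. The *gaps* of $L$ are the differences between consecutive members of $\{0\}\cup(L\cap[1,k])$.

An exchange protocol that observes only the value of its active set is a $\{k\}$-algorithm. Conversely, a $\{k\}$-algorithm can be executed with at most $k$ exchanges per evaluation.

### B. Background

We use two standard consequences of submodularity. If $X\cap B=\emptyset$ and $J$ is a uniformly random $j$-subset of $X$, then

$$\mathbf E f(J\mid B)\ge\frac{j}{|X|}f(X\mid B),\qquad \sum_{v\in X}f(v\mid B\cup X-v)\le f(X\mid B).\tag{2}$$

We also use the standard bound for exponential weights.

*Proposition 1 (see [16]):* Let $p_t(u)\propto\exp(\eta\sum_{t'<t}g_{t'}(u))$ be distributions on $V$, where $\eta>0$ and $\eta g_t(u)\le1$ for all $t,u$. Then, for each $u$,

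$$\sum_t\big(g_t(u)-\langle p_t,g_t\rangle\big)\le\frac{\ln n}{\eta}+\eta\sum_t\sum_vp_t(v)g_t(v)^2.$$

## IV. Proposed Algorithm for Maximization with Restricted Set Sizes

Fix $1\le r<k$ and put $\kappa=k-r$. Let $\ell_0$ be the largest member of $L\cup\{0\}$ that is at most $r$. Let $\ell_1<\dots<\ell_m=k$ be the members of $L$ in $(r,k]$. Define

$$d_j=\ell_j-\ell_{j-1},\qquad i_j=\max\big\{r-\ell_{j-1},\ \min\{r,\lceil d_j/2\rceil\}\big\}.$$

Then $1\le i_j\le\min\{r,d_j\}$.

The algorithm, **Rolling-Exchange (RE)**, moves from each observable size to the next by adding a block of nodes and improving it through exchanges. It also enumerates $r-1$ guessed members of $O$. At stage $j$ it retains $r-i_j$ guesses, keeps the best set consistent with them, and makes $i_j-1$ new guesses.

**Algorithm 1 (RE)**

```
P_0 ← all sets of size ℓ_0 (evaluated if ℓ_0 > 0)
for j = 1, ..., m
  P_j ← empty collection
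  for each A of size r − i_j contained in a member of P_{j−1}
    S_A ← best member of P_{j−1} containing A
    for each J ⊆ V \ S_A of size i_j − 1
      B ← S_A ∪ J;  S ← any superset of B of size ℓ_j
      repeat ⌈d_j ln(k/ε)⌉ times
        make the best improving exchange, if any,
        between S \ B and V \ S
      add S to P_j
return the best member of P_m
```

The first lemma measures the progress available from exchanges. The second splits (1) into one factor per stage.

*Lemma 1:* Let $B\subset S$ and $b=|S\setminus B|\ge1$. If $C$ is any set with $|C\setminus B|\le h$, where $h\ge1$, then

$$\sum_{u\in C\setminus S}\frac1b\sum_{v\in S\setminus B}\big[f(S-v+u)-f(S)\big]\ge f(C)-f(S)-\frac{h-1}{b}\big(f(S)-f(B)\big).$$

*Lemma 2:* We have

$$1-\rho_r(L)=\frac{k-\ell_0}{k}\prod_{j=1}^m\theta_j,\qquad\theta_j=\frac{\kappa(\kappa+1)}{(\kappa+i_j)(\kappa+d_j-i_j+1)}.$$

*Theorem 1:* For $0<\epsilon<1$, RE is a deterministic $L$-algorithm that makes $O(n^rk^2\log(k/\epsilon))$ evaluations and returns a set of value at least $(\rho_r(L)-\epsilon)\mathrm{OPT}$.

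For fixed $k$ and $L$, no algorithm with $o(n^{r+1})$ evaluations improves on $\rho_r(L)$ by a constant, as the next theorem shows.

*Theorem 2:* There is a distribution over monotone submodular functions $f:2^V\to[0,1]$ with $\mathrm{OPT}=1$ for which the following holds. If an $L$-algorithm makes at most $N$ evaluations, then with probability at least

$$1-(N+1)\binom{k}{r+1}\Big(\frac Mn\Big)^{r+1},$$

every set of size at most $k$ that it evaluates or outputs has value at most $\rho_r(L)$.

For large $k$, the threshold takes a simpler form. Define

$$\beta(L)=1-\prod_{\text{gaps }d}(1+d/k)^{-1}.$$

*Corollary 1:* We have

$$\rho_1(L)=1-\prod_{\text{gaps }d}\frac{k-1}{k-1+d}\ \ge\ \beta(L).$$

If $0<\epsilon\le1/2$, $k\ge1/\epsilon$ and $n\ge8M/\epsilon$, then every $L$-algorithm with at most $N$ evaluations has worst-case expected ratio at most $\beta(L)+4\epsilon+(N+1)e^{-\epsilon k}$.

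This applies directly to the setting of DCO.

*Corollary 2:* Consider any protocol that keeps $|S_t|=k$, changes $S_t$ only at the ticks of $n$ unit-rate Poisson clocks, and learns about the objective only through the values of its active sets. If $0<\epsilon\le1/2$, $k\ge1/\epsilon$ and $n\ge8k/\epsilon$, then for each $T$ some time-invariant monotone submodular $f$ with $\mathrm{OPT}=1$ satisfies

$$\frac1T\,\mathbf E\int_0^Tf(S_t)\,dt\le\frac12+4\epsilon+(nT+2)e^{-\epsilon k}.$$

In particular, no such protocol guarantees a constant ratio above $1/2$, for all $k$, with additive loss $\mathrm{poly}(n)\,T^{1-c}$ for a constant $c>0$.

## V. Proposed Online Algorithm

Now let $f_1,\dots,f_T:2^V\to[0,1]$ be monotone submodular functions fixed in advance. In round $t$, a coordinator activates a set $S_t$ with $|S_t|\in L$ and observes only $f_t(S_t)$. In this section we write $L=\{\ell_1<\dots<\ell_m=k\}$, $\ell_0=0$ and $d_j=\ell_j-\ell_{j-1}$.

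Suppose each outside node $u$ replaces a uniformly random member of a block at rate $p(u)$. In equilibrium, the block equals $U$ with probability proportional to $\prod_{u\in U}p(u)$. The algorithm **Online-Exchange (OE)** samples from this distribution and learns the rates. Its parameters are positive probabilities $q_1,\dots,q_m$ summing to one.

**Algorithm 2 (OE)**

```
p_j ← uniform on V;  η_j ← sqrt(d_j q_j ln n / (2nT))
in each round t
  S^0 ← ∅
  for j = 1, ..., m
    draw a d_j-subset U^j of V \ S^{j−1}, with
    probability proportional to ∏_{u ∈ U^j} p_j(u)
    S^j ← S^{j−1} ∪ U^j
  draw an index j from q and activate S^j
  z ← (1 − f_t(S^j)) / q_j
  ĝ(u) ← z                                 if u ∉ S^j
  ĝ(u) ← −z p_j(V \ S^j) / (d_j p_j(u))    if u ∈ U^j
  ĝ(u) ← 0                                 if u ∈ S^{j−1}
  multiply each p_j(u) by exp(η_j ĝ(u)) and normalize
```

*Theorem 3:* For a suitable $q$ and every $C$ with $|C|\le k$, OE satisfies

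$$\mathbf E\sum_tf_t(S_t)\ge\rho_1(L)\sum_tf_t(C)-O\big((m^2kn\ln n)^{1/3}T^{2/3}\big).$$

For $L=\{k\}$, the additive loss is at most $\sqrt{8knT\ln n}$.

By Theorem 2, the ratio $\rho_1(L)$ is exactly optimal online when $k$ is fixed and $n\ln n\ll T\ll n^2$.

## VI. Performance Evaluation and Comparison

Table I evaluates (1). Its last row is the bound of [3].

**TABLE I. Optimal ratios for $k=10$**

| Observable sizes | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $\{10\}$ | 0.526 | 0.576 | 0.627 |
| $\{9,10\}$ | 0.550 | 0.600 | 0.650 |
| $\{5,10\}$ | 0.587 | 0.640 | 0.686 |
| $\{1,\dots,10\}$ | 0.651 | 0.688 | 0.725 |

For large $k$ and polynomial budgets, Corollary 1 has three consequences for network design.

- If the active set can take any size between $ak$ and $k$, the threshold tends to $1-e^{a-1}/(1+a)$. Allowing $o(k)$ vacancies therefore leaves it at $1/2$.
- With $m$ observable sizes, equal spacing is best by the AM–GM inequality, and the threshold tends to $1-(1+1/m)^{-m}$.
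- Sizes above $k$ do not affect the threshold, provided $n$ is a sufficiently large multiple of $M$ and $M$ is polynomial in $k$.

## VII. Case Study: Sensor Coverage and Facility Location

Suppose each target $i$ has weight $w_i\ge0$ and is sensed by a set $N_i\subseteq V$. The coverage objective is

$$f(S)=\sum_{i:\,S\cap N_i\ne\emptyset}w_i.$$

The algorithm knows neither the targets nor the sets $N_i$. Facility location objectives $\sum_c\max_{v\in S}b_{cv}$ with $b_{cv}\ge0$ have this form, with one target for each client and benefit level.

Plain exchanges can stall at $k/(2k-1)$ on these objectives [4]. We instead exchange small amounts of activation probability, with a penalty for making any node nearly certain.

Fix a small $\delta>0$ with $1/\delta$ an integer. Consider vectors $y\in[0,1-2\delta]^V$ with $\sum_uy_u=(1-\delta)k$. Let $A$ contain each $u$ independently with probability $y_u/(1-2\delta)$. Let $\hat f(A)$ be the average of $f$ over the $k$-subsets of $A$, or $0$ if $|A|<k$. Define

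$$\Phi(y)=\mathbf E\hat f(A)+\nu\sum_u\ln(1-y_u).\tag{3}$$

This potential can be estimated from sets of size $k$. The algorithm finds an approximate local maximum of $\Phi$, with $\nu$ close to $\mathrm{OPT}/(3k)$, and samples a $k$-set from it.

Observations at one size reveal marginal values only up to an unknown common shift. The penalty is chosen so that a local maximum is good whatever that shift is.

*Theorem 4:* For each fixed $\epsilon>0$, there is a randomized polynomial-time $\{k\}$-algorithm with expected ratio at least $1-1/e-\epsilon$ on every coverage function.

A constant ratio above $1-1/e$ is NP-hard even when the sets $N_i$ are given [15].

## VIII. Conclusions and Open Problem

We determined the optimal ratio for monotone submodular maximization for every fixed list of observable sizes containing $k$, at every query exponent. The ratio $1/2$ of exchange protocols is forced by what they observe. For coverage and facility location, the same observations suffice to approach $1-1/e$.

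Our lower bounds apply to distributed protocols, but our algorithms use a coordinator, and Theorem 4 assumes a fixed objective. It remains open whether asynchronous nodes can attain $1-1/e$ for time-varying coverage objectives, with polynomial convergence time, while keeping exactly $k$ nodes active.

## Appendix

*Proof of Lemma 1:* Fix $v\in S\setminus B$ and put $m_v=f(v\mid S-v)\ge0$. Monotonicity and submodularity give

$$f(C)-f(S)+m_v\le\sum_{u\in C\setminus S}f(u\mid S-v)+\mathbf 1\{v\in C\}m_v.$$

We have $f(S-v+u)-f(S)=f(u\mid S-v)-m_v$ and $|C\setminus S|+\mathbf 1\{v\in C\}\le h$. Hence

$$\sum_{u\in C\setminus S}[f(S-v+u)-f(S)]\ge f(C)-f(S)-(h-1)m_v.$$

Average over $v$ and apply (2). ■

*Proof of Lemma 2:* Group the factors of (1) by the index $j$ with $\ell_{j-1}\le s+r<\ell_j$. Put $x=s+r-\ell_{j-1}$, which runs from $x_0=\max\{0,r-\ell_{j-1}\}$ to $d_j-1$.

The size $\ell_j$ is always admissible in the definition of $\Delta(s)$, and $\ell_{j-1}$ is admissible exactly when $x<r$. Thus $\Delta(s)=x$ for $x<i_j$, and $\Delta(s)=d_j-x$ for $x\ge i_j$. The factors of group $j$ telescope to

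$$\frac{\kappa+x_0}{\kappa+i_j}\cdot\frac{\kappa+1}{\kappa+d_j-i_j+1}.$$

This equals $\theta_j$ for $j\ge2$, and $(k-\ell_0)\theta_1/\kappa$ for $j=1$. ■

*Proof of Theorem 1:* Stage $j$ considers at most $n^{r-1}$ pairs $(A,J)$. Each uses $O(nd_j^2\log(k/\epsilon))$ evaluations of size $\ell_j$. The initial collection uses at most $n^r$. This gives the evaluation count.

Normalize $\mathrm{OPT}=1$ and write $\gamma(S)=1-f(S)$. We show by induction that $P_j$ contains a set $S$ with

$$|S\cap O|\ge\min\{r-1,\ell_j\},\qquad\gamma(S)\le\frac{k-\ell_0}{k}\theta_1\cdots\theta_j+\frac{j\epsilon}{k}.\tag{4}$$

For $j=0$, take the best $\ell_0$-subset of $O$ and use (2).

Let $S'\in P_{j-1}$ satisfy (4). Since $r-i_j\le\min\{r-1,\ell_{j-1}\}$, the algorithm considers some $A\subseteq S'\cap O$. Then $\gamma(S_A)\le\gamma(S')$ and

$$i_j\le k-\ell_{j-1}\le|O\setminus S_A|\le\kappa+i_j.$$

By (2), some $J\subseteq O\setminus S_A$ of size $i_j-1$ gives a set $B=S_A\cup J$ with

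$$\gamma(B)\le\frac{\kappa+1}{\kappa+i_j}\gamma(S_A),\qquad|B\cap O|\ge r-1.$$

Apply Lemma 1 with $C=O$, $h=\kappa+1$ and $b=d_j-i_j+1$. Its right side equals $\frac{\kappa+b}{b}(\gamma(S)-\gamma^*)$, where $\gamma^*=\frac{\kappa}{\kappa+b}\gamma(B)$. Its left side is a sum of at most $\kappa+1$ averages of exchange gains.

Hence, while $\gamma(S)>\gamma^*$, the best exchange gains at least $(\gamma(S)-\gamma^*)/b$. Since $b\le d_j$, the loop ends with

$$\gamma(S)\le\gamma^*+\epsilon/k\le\theta_j\gamma(S')+\epsilon/k.$$

This proves (4), and Lemma 2 completes the proof. ■

*Proof of Theorem 2:* Set $\Delta(s)=\infty$ for $s\ge M$, and define

$$\phi(0)=1,\qquad\phi(s+1)=\phi(s)\Big(1-\frac1{\kappa+1+\Delta(s)}\Big).$$

Then $\phi$ is positive and nonincreasing, and $\rho_r(L)=1-\kappa\phi(\kappa)/k$. Two consecutive decrements of $\phi$ are

$$\frac{\phi(s+1)}{\kappa+\Delta(s)}\quad\text{and}\quad\frac{\phi(s+1)}{\kappa+1+\Delta(s+1)}.$$

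Any size admissible for $s+1$ is admissible for $s$, so $\Delta(s)\le\Delta(s+1)+1$. Thus $\phi$ is convex.

For integers $0\le c\le k$ and $s\ge0$, let

$$G(c,s)=\max_{u\in\{0,\dots,s\}}(k-c-s+u)\,\phi(u).$$

Choose a uniformly random $k$-set $C$ and put

$$f(S)=1-\frac1kG(|S\cap C|,|S\setminus C|).$$

*Monotonicity and submodularity.* Taking $u=s$ shows $G\ge0$, so the coefficient $k-c-s+u$ is nonnegative at a maximizer. We check four properties.

1. $G$ is nonincreasing and convex in $c$, being a maximum of decreasing affine functions.
2. $G$ is nonincreasing in $s$. If $u$ is a maximizer at $(c,s+1)$, use $\max\{u-1,0\}$ at $(c,s)$.
3. $G$ is convex in $s$. Let $u$ be a maximizer at $(c,s)$, with $s\ge1$. If $u\ge1$, use $u\pm1$ at $(c,s\pm1)$. The coefficient is unchanged, so convexity of $\phi$ applies. If $u=0$, use $0$ at both points.
4. $G(c,s)+G(c+1,s+1)\ge G(c+1,s)+G(c,s+1)$. Take maximizers for the two terms on the right, and call the smaller $u$ and the larger $u'$. Then $u\le s$ and $u'\le s+1$. Using $u$ at $(c,s)$ and $u'$ at $(c+1,s+1)$ gives the right side plus $\phi(u)-\phi(u')\ge0$.

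Hence $f$ is monotone and submodular. Also $f(\emptyset)=0$, $f\le1$ and $f(C)=1$.

*Indistinguishability.* Fix $\ell\in L$ and write $H(u)=(k-\ell+u)\phi(u)$, so that $G(c,\ell-c)=\max_{u\le\ell-c}H(u)$. For $\max\{0,\ell-r\}\le u<\ell$, we have $\Delta(u)\le u+r-\ell$. Therefore

$$\phi(u+1)\le\phi(u)\Big(1-\frac1{k-\ell+u+1}\Big),$$

which says $H(u+1)\le H(u)$. So $G(c,\ell-c)$ is the same for all $c\le\min\{r,\ell\}$.

Call a set *typical* if it contains at most $r$ members of $C$. All typical sets of size $\ell\in L$ share a value $v_\ell$ that does not depend on $C$. A typical set of size at most $k$ has value at most $\rho_r(L)$, because $G(c,s)\ge G(c,k-c)\ge\kappa\phi(\kappa)$.

Fix the algorithm's coins and answer each query of size $\ell$ by $v_\ell$. This determines at most $N+1$ sets, including the output, independently of $C$. Each is atypical with probability at most $\binom k{r+1}(M/n)^{r+1}$. If all are typical, the true run coincides with this one. ■

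*Proof of Corollary 1:* For $r=1$, every $i_j$ equals $1$, and Lemma 2 gives the formula. The inequality follows from $\frac{k-1}{k-1+d}\le\frac k{k+d}$.

Now take $r=\lfloor\epsilon k\rfloor$ and $a=(k/\kappa)^2\le1+6\epsilon$. Expanding $\theta_j$ and applying Bernoulli's inequality gives

$$\frac1{\theta_j}=1+\frac{d_j}{\kappa}+\frac{(i_j-1)(d_j-i_j)}{\kappa(\kappa+1)}\le1+\frac{ad_j}{k}\le\Big(1+\frac{d_j}k\Big)^a.$$

Thus $1-\rho_r\ge(1-\epsilon)(1-\beta)^a$. Since $x^a\ge x-(a-1)/e$ on $[0,1]$, we obtain $\rho_r\le\beta+4\epsilon$. Finally,

$$\binom k{r+1}\Big(\frac Mn\Big)^{r+1}\le\Big(\frac{eM}{\epsilon n}\Big)^{r+1}\le e^{-\epsilon k},$$

and Theorem 2 applies. ■

*Proof of Corollary 2:* Conditioned on the clocks, the protocol is a $\{k\}$-algorithm with one initial evaluation and at most one per tick. The expected number of ticks is $nT$, and $\beta(\{k\})=1/2$. Apply Theorem 2 with the estimates just obtained. ■

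*Proof of Theorem 3:* Fix a stage $j$ and drop its index. Set $\hat g_t=0$ in rounds where another stage is activated. In round $t$, condition on the past and on $S^{j-1}$, and write $S=S^j$.

Replacing $v\in U$ by $u\notin S$ multiplies the probability of $U$ by $p(u)/p(v)$. Hence, for every set function $\psi$,

$$\mathbf E\Big[\mathbf 1\{u\in U\}\frac{p(V\setminus S)}{d\,p(u)}\psi(S)\Big]=\mathbf E\Big[\mathbf 1\{u\notin S\}\frac1d\sum_{v\in U}\psi(S-v+u)\Big].\tag{5}$$

Taking $\psi=1-f_t$ shows $\mathbf E\hat g_t(u)=\mathbf Eg_t(u)$, where

$$g_t(u)=\mathbf 1\{u\notin S\}\frac1d\sum_{v\in U}[f_t(S-v+u)-f_t(S)].$$

By construction, $\langle p,\hat g_t\rangle=0$ and $\hat g_t\le1/q$. Taking $\psi=1$ in (5) gives

$$\mathbf E\sum_up(u)\hat g_t(u)^2\le\frac{1+n/d}{q}\le\frac{2n}{dq}.$$

If $\eta\le q$, Proposition 1 yields, for every $u$,

$$\mathbf E\sum_tg_t(u)\le R_j:=\sqrt{8nT\ln n/(dq)}.$$

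If $\eta>q$, then $R_j=4\eta nT/(dq)>T$, so the same bound holds trivially.

Let $D_j=\mathbf E\sum_t[f_t(C)-f_t(S^j_t)]$. Lemma 1 with $h=k$ gives $D_j-\frac{k-1}{d_j}(D_{j-1}-D_j)\le kR_j$. Therefore

$$D_j\le\frac{k-1}{k-1+d_j}D_{j-1}+d_jR_j.$$

Since $D_0\le\sum_tf_t(C)$, the additive loss is at most $\sum_jd_jR_j+(1-q_m)T$. For $m=1$, this is $\sqrt{8knT\ln n}$.

For $m>1$, put $q_j=\xi=(kn\ln n/(mT))^{1/3}$ for $j<m$. We may assume $\xi\le1/m$, since otherwise the claim is trivial. Then $q_m\ge\xi$, and the loss is at most $\sqrt{8mknT\ln n/\xi}+m\xi T$, which has the stated order. ■

*Proof of Theorem 4:* Normalize $\mathrm{OPT}=1$ in the analysis. Constants in $O(\cdot)$ are absolute. We write $o(1)$ for a quantity that tends to zero with $\delta$, uniformly over instances.

If $k$ is below a sufficiently large constant $k_0(\delta)\ge\delta^{-2}$, enumerate all $k$-sets. If $n<(1+3\delta)k$, a random $k$-set has expected value at least $1-3\delta$ by (2). Assume neither case holds, so that the domain of (3) is nonempty.

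*The algorithm.* Theorem 1 provides a value $Z\in[1/3,1]$. Try $k\nu=1.1^iZ/3$ for $i=0,\dots,12$. One trial has

$$1/3\le k\nu\le1/e,\tag{6}$$

and we analyze that trial.

Put $h=\delta/k$ and start from a feasible $y$ whose coordinates are multiples of $h$. A move transfers mass $h$ between two coordinates, staying feasible. Estimate values of $\Phi$ to within $h^2Z/2$, and make any move whose estimated gain is at least $2h^2Z$.

The range of $\Phi$ is $O(\log(1/\delta))$, so accurate estimates permit only $O(h^{-2}\log(1/\delta))$ moves, and we impose this limit. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\delta$. In that event, no move from the final $y$ gains more than $3h^2$.

Draw independent uniform $\xi_u\in[0,1]$ and order the nodes by $\xi_u/y_u$, placing nodes with $y_u=0$ last in a fixed order. The trial returns the first $k$ nodes. The algorithm evaluates and returns the best trial's set.

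*First-order conditions.* The second derivatives of $\Phi$ are $O(1+\nu/\delta^2)=O(1)$. Put $\lambda_0=\min_{v:\,y_v>0}\partial_v\Phi$. Taylor expansion gives

$$\partial_u\Phi\ge\lambda_0\ \text{ if }y_u>0,\qquad\partial_u\Phi\le\lambda_0+O(\delta/k)\ \text{ if }y_u<1-2\delta.\tag{7}$$

Let $y'_u=y_u/(1-2\delta)$. Realize $A$ as $\{u:\xi_u\le y'_u\}$, and let $B=\{u:\xi_u\le y_u\}$. Both are initial segments of the order, and given $A$, the order within $A$ is uniform. Let $R$ be the first $k-1$ nodes, and $R_u$ the first $k-1$ nodes of $V-u$. By Chernoff bounds, the event

$$\mathcal G=\{|B|\le k-2,\quad k+1\le|A|\le(1+3\delta)k\}$$

fails with probability at most $\zeta=\delta^2/k^4$ when $k\ge k_0$.

For $|X|\ge k$, let $\mu(X)$ be $\hat f(X)$ minus the average of $f$ over the $(k-1)$-subsets of $X$. Otherwise let $\mu(X)=0$. By (2), $0\le\mu\le1/k$. Whenever $|A-u|\ge k$,

$$\hat f(A+u)-\hat f(A-u)=\frac{k}{|A-u|+1}\Big(\mathbf E\big[f(u\mid R_u)\,\big|\,A\big]-\mu(A-u)\Big).$$

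With $P_u=\mathbf Ef(u\mid R_u)$ and $\mu_u=\mathbf E\mu(A-u)$, it follows that

$$\partial_u\Phi=P_u-\mu_u-\frac{\nu}{1-y_u}+O(\delta)(P_u+1/k).$$

The shift $\mu_u$ depends only weakly on $u$. Let $\bar\mu=\mathbf E\mu(A)$. Then $(1-y'_u)(\mu_u-\bar\mu)=\mathrm{Cov}(\mu(A),\mathbf 1\{u\notin A\})$. Summing with suitable signs and applying Cauchy–Schwarz gives

$$\sum_u(1-y'_u)|\mu_u-\bar\mu|\le\sqrt{\mathbf E|A|}\,/k=O(\delta).$$

The same bound holds with $y$ in place of $y'$, because $\sum_u(y'_u-y_u)=O(\delta k)$.

Set $a_u=(1-y_u)P_u$ and $\lambda=\lambda_0+\bar\mu$. Then (7) becomes

$$\begin{aligned}a_u&\ge\nu+\lambda(1-y_u)-\varepsilon_u&&\text{if }y_u>0,\\ a_u&\le\nu+\lambda(1-y_u)+\varepsilon_u&&\text{if }y_u<1-2\delta,\end{aligned}\tag{8}$$

where $\varepsilon_u=O(\delta)(a_u+1/k)+(1-y_u)|\mu_u-\bar\mu|$.

*Three inequalities.* Define

$$x_u=-\ln(1-y_u),\quad Y=\sum_ux_ua_u,\quad W=\mathbf Ef(R),\quad W'=\mathbf Ef(R\mid O).$$

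Note that $x_u\le\ln(1/\delta)$, $\sum_ux_u=O(k\log(1/\delta))$ and $0\le W'\le W\le1$.

First, on $\mathcal G$ we have $B-u\subseteq R_u$, so $a_u\le\mathbf Ef(u\mid B)+\zeta$. The set $B$ misses target $i$ with probability $e^{-z_i}$, where $z_i=\sum_{u\in N_i}x_u$. Hence

$$\sum_ux_u\mathbf Ef(u\mid B)=\sum_iw_iz_ie^{-z_i}.$$

Using $ze^{-z}\le1-e^{-z}$ bounds this by $\mathbf Ef(B)$. Using instead $ze^{-z}\le1/e$ on the targets covered by $O$ bounds it by $1/e+\mathbf Ef(B\mid O)$. We have $B\subseteq R$ on $\mathcal G$. The complement of $\mathcal G$ contributes $O(\delta)$, by $f(B)\le|B|$ and Cauchy–Schwarz. Thus

$$Y\le\min\{W,\ 1/e+W'\}+o(1).\tag{9}$$

Second, on $\mathcal G$, the condition $u\notin R$ implies $u\notin B$ and $R_u=R$. The event $u\notin B$ is independent of $R_u$. By submodularity,

$$1+W'-W\le\sum_{u\in O}\mathbf Ef(u\mid R)\le\sum_{u\in O}a_u+k\zeta.$$

Nodes with $y_u=1-2\delta$ contribute at most $Y/\ln(1/(2\delta))=o(1)$. Applying (8) to the others gives

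$$1+W'-W\le k(\nu+\max\{\lambda,0\})+o(1).\tag{10}$$

Third, suppose $\lambda>0$ and put $\lambda'=\min\{\lambda,\nu\}$. The elementary bounds $x_u\ge y_u$ and $x_u(2-y_u)\ge2y_u$ give

$$x_u\big(\nu+\lambda'(1-y_u)\big)=(\nu-\lambda')x_u+\lambda'x_u(2-y_u)\ge(\nu+\lambda')y_u.$$

Since $\sum_ux_u\varepsilon_u=O(\delta\log(1/\delta))$, the first line of (8) implies

$$Y\ge k(\nu+\lambda')-o(1).\tag{11}$$

*Conclusion.* There are three cases.

- If $\lambda\le0$, then (6) and (10) give $W\ge1-1/e-o(1)$.
- If $0<\lambda\le\nu$, then (9)–(11) give $1+W'-W\le1/e+W'+o(1)$, which is the same bound.
- If $\lambda>\nu$, then (6), (9) and (11) give $W\ge2/3-o(1)$, and $2/3>1-1/e$.

The trial's set contains $R$, so its expected value is at least $W$. Choosing $\delta$ small enough in terms of $\epsilon$ completes the proof. ■
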